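# Parameter Lower Bounds for Unbiased Variational Forms of Generalized Eigenvalue Problems, With Extensions to Deep CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Chapman, Lawry Aguila and Wells write the sum of the top $k$ eigenvalues of a $d$-dimensional positive semi-definite Generalized Eigenvalue Problem (GEP) as an unconstrained maximum over $kd$ parameters. Two samples estimate their objective without bias. We ask whether a mini-batch of $b$ samples allows fewer parameters, when only the value of the maximum has to be correct. We allow any objective that is polynomial of degree $b$ in the population matrices, is locally Lipschitz in its parameters, and is exact almost everywhere on some open set. For GEPs and for Canonical Correlation Analysis (CCA), such an objective needs at least $kd\,(1-(4b+7)\sqrt{k/d})$ parameters. The two-sample formula is therefore asymptotically optimal among all batch sizes $b=o(\sqrt{d/k})$. Ordinary eigenvalue problems behave differently: for positive definite matrices, $2\le b\le k$ and $3kb^2\le d$, the optimal number of parameters is $\Theta(kd/b)$. Some restriction on $b$ is necessary for GEPs, since we construct objectives with $o(kd)$ parameters when $k\to\infty$ and $b\gg d/k$.

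## 1 Introduction

Let $A,B$ be real symmetric $d\times d$ matrices with $B$ positive definite. The GEP $Aw=\lambda Bw$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $B$-orthonormal eigenvectors $w_1,\dots,w_d$. We call the case $B=I$ the *ordinary* problem. For $A\succeq0$, Chapman et al. (2022) prove that $S_k=\lambda_1+\dots+\lambda_k$ satisfies

$$
S_k=\max_{W\in\mathbb R^{d\times k}}h(W;A,B),\qquad h(W;A,B)=\operatorname{tr}\big(W^\top AW\,(2I_k-W^\top BW)\big).\tag{1}
$$

Since $h$ has degree two in $(A,B)$, two independent samples give an unbiased estimate of it. This is the basis of their extension to Deep CCA, where $A$ and $B$ are covariances of learnt features and the features are trained to increase the maximum.

For that purpose only the value of (1) and its dependence on $(A,B)$ matter. The matrix $W$ is auxiliary, and mini-batches usually hold many more than two samples. It is natural to hope that an objective of higher degree could produce the same value with far fewer parameters. Counting dimensions does not rule this out, because the maximiser need not determine the eigenvectors.

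We show that this hope is justified for the ordinary problem and fails for the generalized one over a wide range of batch sizes. The table gives the fewest parameters in an exact formula of degree $b$ for $S_k$, in the sense of Definition 2.2. The upper bounds for GEPs and ordinary problems assume $A\succ0$.

| Problem | Degree (batch size) | Fewest parameters |
|---|---|---|
| GEP or ordinary | $b=2,3$ | between $k(d-k)$ and $kd$ |
| GEP or CCA | $2\le b=o(\sqrt{d/k})$ | $(1-o(1))\,kd$ |
| Ordinary | $2\le b\le k$ and $3kb^2\le d$ | between $kd/(4b)$ and $6kd/b$ |
| GEP | $b\ge16s^2d/k$, integer $1\le s\le k/2$ | at most $11kd/s$ |

The second row is our main result. Its lower bound also holds for any $C^1$ function of the top $k$ eigenvalues with non-zero partial derivatives, and for methods that only supply unbiased gradients. Up to a factor of two, it holds for any unbiased update rule whose non-degenerate fixed point determines those eigenvalues. All our lower bounds concern exact methods.

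The proof rests on a geometric fact. A variety of matrices that has small codimension and is cut out by equations of low degree must contain a point of very low rank.

### 1.1 Notation

We write $\mathbb S^d$ for the real symmetric matrices, with the trace inner product. An *instance* $x$ lies in a vector space $\mathcal X$ of dimension $N$. It is a pair $(A,B)$ for the GEP, a matrix $A$ for the ordinary problem, and a joint covariance $\Sigma$ for CCA. Gradients $\nabla$ are taken with respect to $x$. The number of parameters is $m$ and the batch size is $b\ge1$. "Degree $n$" always means total degree at most $n$ in $x$.

## 2 A Lower Bound for GEPs

### 2.1 Defining Variational Forms and Gradient Schemes

**Definition 2.1 (Criterion).** Let $\Omega\subset\mathcal X$ be a non-empty open set on which $B\succ0$ and the top $k$ eigenvalues are simple. A *top-$k$ criterion* on $\Omega$ is a function $V=\phi(\lambda_1,\dots,\lambda_k)$, where $\phi$ is $C^1$ and none of its partial derivatives $\phi_i$ vanishes.

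Examples are $S_k$ and, where $\lambda_k>0$, the sum of squares $\sum_{i\le k}\lambda_i^2$.

**Definition 2.2 (Forms and schemes).** A *family with $m$ parameters and degree $n$* is a collection of polynomial maps of degree $n$ on $\mathcal X$, indexed by $\theta\in\Theta\subset\mathbb R^m$, whose coefficients are locally Lipschitz in $\theta$.

- A scalar family $U_\theta$ is a *variational form* for $V$ if $V(x)=\max_\theta U_\theta(x)$ for almost every $x\in\Omega$.
- An $\mathcal X$-valued family $G_\theta$ is a *gradient scheme* for $V$ if, for almost every $x\in\Omega$, some $\theta$ satisfies $G_\theta(x)=\nabla V(x)$.

The set $\Theta$ is arbitrary, so constraints on the parameters are allowed. The set $\Omega$ may be very small, so bounds on the eigengap or condition number do not help. In a gradient scheme, an oracle may choose $\theta$. Some regularity in $\theta$ is essential, since a space-filling curve would reduce (1) to one parameter.

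We prove the following in Appendix A.

**Proposition 2.1 (Size of gradient schemes).** *Every gradient scheme with $m$ parameters and degree $n$ for a top-$k$ criterion of the GEP satisfies*

$$
m\ \ge\ jd\Big(1-(4n+11)\sqrt{j/d}\Big)\qquad\text{for each }j=1,\dots,k.\tag{2}
$$

In a variational form, continuity gives $U_\theta\le V$ throughout $\Omega$. Hence $\nabla U_\theta=\nabla V$ wherever the two values agree, and a form of degree $b$ gives a gradient scheme of degree $b-1$. Taking $j=k$, or $j$ equal to the minimum below, yields our main conclusion.

**Corollary 2.2 (Size of variational forms).** *Every variational form with $m$ parameters and degree $b$ for a top-$k$ criterion of the GEP satisfies*

$$
m\ge kd\Big(1-(4b+7)\sqrt{k/d}\Big)\qquad\text{and}\qquad m\ge\frac d2\min\Big\{k,\Big\lfloor\frac{d}{(8b+14)^2}\Big\rfloor\Big\}.\tag{3}
$$

The idea of the proof is as follows. First-order perturbation theory shows that $\nabla V=(G_A,G_B)$, where

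$$
G_A=\sum_{i\le k}\phi_i\,w_iw_i^\top,\qquad G_B=-\sum_{i\le k}\lambda_i\phi_i\,w_iw_i^\top.
$$

In particular,

$$
AG_A+BG_B=0,\qquad\operatorname{rank}G_A=k.\tag{4}
$$

If $m$ is small, a single polynomial map $G_\theta$ must satisfy (4) on a variety of small codimension. We find a complex point of this variety where $A$ and $B$ both have low rank. Differentiating (4) there and restricting to their common kernel removes every term involving the derivative of $G_\theta$. Nearly $kd$ independent conditions remain, so the codimension cannot have been small.

For the smallest batches there is a bound with no asymptotic error term, proved in Appendix B.1.

**Proposition 2.3 (At most three samples).** *Every variational form of degree $3$ for $S_k$, for either the GEP or the ordinary problem, has $m\ge k(d-k)$.*

### 2.2 Stochastic/Data-streaming versions

We now relate degree to batch size. Suppose one sample $z\sim\mathbb P$ gives an unbiased estimate of the instance $x(\mathbb P)$. Any polynomial of degree $b$ then has an unbiased $b$-sample estimate: use a different sample in each factor of each monomial.

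Conversely, let $\ell(\theta;z_1,\dots,z_b)$ be any function of $b$ independent samples. Suppose it is used on a class of distributions that is closed under mixing and realises every instance in $\Omega$. Choose $\mathbb P_0,\dots,\mathbb P_N$ in the class whose instances span a full-dimensional simplex in $\Omega$. A point $x$ of the simplex, with barycentric coordinates $\alpha_i(x)$, is realised by $\sum_i\alpha_i(x)\mathbb P_i$. Under this mixture, $\mathbb E\,\ell$ is a polynomial of degree $b$ in $x$.

By interpolation, its coefficients are locally Lipschitz in $\theta$ if $\mathbb E\,\ell$ is so for each distribution. Our bounds therefore cover arbitrary, possibly non-polynomial, processing of the mini-batch.

Many stochastic solvers are specified by updates and have no single objective. This includes the GHA-GEP and $\delta$-EigenGame algorithms of Chapman et al. (2022). Appendix B.2 treats this case.

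**Proposition 2.4 (Update rules).** *Let $\Delta_\theta:\mathcal X\to\mathbb R^m$ have degree $b$, with coefficients that are $C^1$ in $\theta$ on an open subset of $\mathbb R^m$. Let $\theta(x)$ be a $C^1$ map on $\Omega$ such that $\Delta_{\theta(x)}(x)=0$ and $\partial_\theta\Delta$ is invertible at these points. If a top-$k$ criterion of the GEP is a function of $\theta(x)$, then (3) holds with $2m$ in place of $m$.*

Thus, for $b=o(\sqrt{d/k})$, a rule of this kind needs about $kd/2$ state variables even to report the single number $S_k$.

### 2.3 Complexity of Smaller Forms

Extra degree can save parameters by storing several eigenvectors in one vector. Split $\{1,\dots,k\}$ into $\lceil k/s\rceil$ groups of size at most $s$. Take one vector $v_g\in\mathbb R^d$ for each group $g$ and one scalar $\mu_i$ for each index. Given a matrix $M$, let $W(M)$ have columns

$$
W(M)_i=\prod_{j\in g\setminus\{i\}}(M-\mu_jI)\,v_g,\qquad i\in g.\tag{5}
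$$

For the ordinary problem we substitute $W(A)$ into (1). Five samples then roughly halve the number of parameters.

**Proposition 2.5 (Ordinary problems).** *Consider $S_k$ with $B=I$.*

1. *If $A\succ0$ on $\Omega$, then for each integer $s\ge1$ there is a variational form of degree $4s-3$ with $d\lceil k/s\rceil+k$ unconstrained parameters.*
2. *Every variational form of degree $b\ge2$ has $2bm\ge k\big(d-\tfrac32kb^2\big)$.*

Taking $s=\lceil b/4\rceil$ gives the third row of the table.

For the GEP, (5) would need $M=B^{-1}A$, which is not polynomial. Corollary 2.2 shows that no other device achieves a similar saving at moderate batch sizes. With a much larger batch, $B^{-1}$ can be rebuilt from a few of its block moments.

**Proposition 2.6 (Very large batches).** *Let $A\succ0$ on $\Omega$, and let $s$ be an integer with $1\le s\le k/2$. Then $S_k$ for the GEP has a variational form of degree at most $16s^2d/k$ with at most $11kd/s$ parameters.*

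The constructions are verified in Appendix C. The lower bound in Proposition 2.5 is proved in Appendix B.3.

## 3 Application to CCA and Extension to Deep CCA

### 3.1 Canonical Correlation Analysis

Let $\Sigma\succ0$ be the joint covariance of two centred views of dimensions $p$ and $q$. Write $d=p+q$, and denote the blocks by $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$. The canonical correlations $\rho_i$ and unit-variance directions $(u_i,v_i)$ satisfy

$$
\Sigma_{12}v_i=\rho_i\Sigma_{11}u_i,\qquad\Sigma_{21}u_i=\rho_i\Sigma_{22}v_i.
$$

We define a top-$k$ criterion $V=\phi(\rho_1,\dots,\rho_k)$ as before, on an open set where these correlations are simple and positive. Its gradient $G\in\mathbb S^d$ has blocks

$$
G_{12}=\tfrac12\sum_i\phi_iu_iv_i^\top,\quad G_{11}=-\tfrac12\sum_i\rho_i\phi_iu_iu_i^\top,\quad G_{22}=-\tfrac12\sum_i\rho_i\phi_iv_iv_i^\top.
$$

The analogue of (4) is therefore

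$$
\Sigma_{11}G_{11}+\Sigma_{12}G_{21}=0,\qquad\Sigma_{21}G_{12}+\Sigma_{22}G_{22}=0,\qquad\operatorname{rank}G_{12}=k.\tag{6}
$$

CCA instances lie in a proper linear subspace of GEP instances, so the lower bound does not transfer automatically. Appendix A proves both cases together.

**Proposition 3.1 (CCA).** *Proposition 2.1, Corollary 2.2 and Proposition 2.4 hold for top-$k$ criteria of CCA, with $d=p+q$.*

For a matching upper bound, apply (1) with $A=\Sigma$ and $B=\operatorname{diag}(\Sigma_{11},\Sigma_{22})$, and subtract $k$. The top eigenvalues of this pair are $1+\rho_i$. This gives a form of degree two for $\sum_{i\le k}\rho_i$ with $kd$ parameters.

### 3.2 Consequences for Deep CCA

Suppose two networks output centred features of widths $p$ and $q$. A *head* with $m$ parameters turns $b$ feature pairs into a utility. Require that the expected utility, maximised over the head, equals a top-$k$ criterion of the features, for every feature distribution in a class as in Section 2.2.

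If the expected utility is locally Lipschitz in the head's parameters, Proposition 3.1 gives

$$
m\ge(1-o(1))\,k(p+q)\qquad\text{whenever }kb^2=o(p+q).
$$

A final linear layer in each network has exactly $k(p+q)$ weights. No head, however non-linear, is asymptotically smaller in this range.

## 4 Related Work

Chapman et al. (2022) obtain (1) from the EigenGame framework of Gemp et al. (2021). The same functional is used in electronic structure calculations (Mauri et al., 1993), and unconstrained principles for eigenvalues were studied by Auchmuty (1989). Chapman et al. (2024) later proposed the Eckart–Young objective $2\operatorname{tr}(W^\top AW)-\|W^\top BW\|_F^2$, whose maximum is $\sum_{i\le k}\lambda_i^2$ when $\lambda_k>0$. It also has degree two and $kd$ parameters, so Corollary 2.2 shows that it too is asymptotically optimal. Dai et al. (2026) discuss which self-supervised objectives have unbiased mini-batch gradients. We know of no earlier lower bound on the size of such objectives for $b\ge2$.

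The closest general framework is property elicitation. Frongillo and Kash (2021) bound the number of parameters needed with one sample, and Frongillo (2022) considers eigenvalues and eigenvectors in that setting. Casalaina-Martin et al. (2017) introduced the trade-off between samples and parameters. We take from them the use of $b$-sample expectations as polynomials of degree $b$. Their algebraic lower bounds concern one-dimensional reports.

Our geometric argument combines the classical count of lines and planes on a variety of low degree with the theorem of Charbonnel and Moreau (2009) on nilpotent pencils. Related questions about low-degree equations on spaces of matrices arise for the determinant (Lampert and Moshkovitz, 2025).

The constructions adapt two standard ideas. One Krylov sequence can carry many eigenvectors (Lanczos, 1950), and block moments determine Krylov Gram matrices (Golub and Meurant, 2010).

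## 5 Conclusion

The two-sample form (1) has asymptotically the fewest parameters among exact, locally Lipschitz forms of any degree $o(\sqrt{d/k})$. In the same range, and for $b\le k$, ordinary eigenvalue problems can be compressed by a factor of order $b$.

Two gaps remain. For large $k$, the batch size at which GEPs become compressible lies between the orders $\sqrt{d/k}$ and $d/k$, and we have not located it further. We also do not know whether the factor of two in Proposition 2.4 can be removed.

## References

- G. Auchmuty. Unconstrained variational principles for eigenvalues of real symmetric matrices. *SIAM J. Math. Anal.* 20, 1989.
- S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- J. Chapman, A. Lawry Aguila and L. Wells. A generalized EigenGame with extensions to deep multiview representation learning. arXiv:2211.11323, 2022.
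- J. Chapman, L. Wells and A. Lawry Aguila. Unconstrained stochastic CCA: unifying multiview and self-supervised learning. *ICLR*, 2024.
- J.-Y. Charbonnel and A. Moreau. Nilpotent bicone and characteristic submodule of a reductive Lie algebra. *Transformation Groups* 14, 2009. arXiv:0705.2685.
- B. Dai, N. Li and D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- R. Frongillo. Quantum information elicitation. arXiv:2203.07469, 2022.
- R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.
- I. Gemp, B. McWilliams, C. Vernade and T. Graepel. EigenGame: PCA as a Nash equilibrium. *ICLR*, 2021.
- G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
- A. Lampert and G. Moshkovitz. Slice rank and partition rank of the determinant. arXiv:2509.06294, 2025.
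- C. Lanczos. An iteration method for the solution of the eigenvalue problem of linear differential and integral operators. *J. Res. Nat. Bur. Standards* 45, 1950.
- F. Mauri, G. Galli and R. Car. Orbital formulation for electronic-structure calculations with linear system-size scaling. *Phys. Rev. B* 47, 1993.

## A Proof of the Main Lower Bound

### A.1 Background

We prove (2) for both the GEP and CCA. Besides basic dimension theory of varieties, we use two published results.

**Cell decomposition** (van den Dries, 1998, Chapter 7). Every semi-algebraic subset of $\mathbb R^L\times\mathbb R^N$ is a finite union of sets

$$
\{(a,\psi(a,\tau)):a\in\mathcal D,\ \tau\in(0,1)^e\},
$$

where $\mathcal D\subset\mathbb R^L$ is a $C^1$ cell, and $\psi$ is semi-algebraic, $C^1$ and injective in $\tau$.

**Nilpotent pencils** (Charbonnel and Moreau, 2009, Theorem 1, for $\mathfrak{gl}_a$). Consider the pairs $(X_1,X_2)$ of complex $a\times a$ matrices all of whose linear combinations are nilpotent. They form a variety of dimension $3a(a-1)/2$, and hence of codimension $a(a+3)/2$.

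We also need a fact from linear algebra. For subspaces $\mathcal K,\mathcal R\subset\mathbb C^d$, the restrictions of symmetric bilinear forms to $\mathcal K\times\mathcal R$ form a space of dimension

$$
\dim\mathcal K\cdot\dim\mathcal R-\binom{\dim(\mathcal K\cap\mathcal R)}{2}.\tag{7}
$$

Indeed, this space is dual to the image of $\mathcal K\otimes\mathcal R$ under symmetrisation, and the kernel of that map is $\Lambda^2(\mathcal K\cap\mathcal R)$.

### A.2 Reduction to a single polynomial

**Lemma A.1 (Counting).** *Let $\mathcal I\subset\mathbb R^L\times\mathbb R^N$ be semi-algebraic, with every fibre $\mathcal I_a$ of dimension at most $N-c$. Let $\pi:\Theta\to\mathbb R^L$ be locally Lipschitz, where $\Theta\subset\mathbb R^m$ and $m<c$. Then $\bigcup_\theta\mathcal I_{\pi(\theta)}$ has Lebesgue measure zero.*

*Proof.* Each piece of a cell decomposition of $\mathcal I$ has $e\le N-c$. Its contribution to the union is the image of $\pi^{-1}(\mathcal D)\times(0,1)^e\subset\mathbb R^{m+e}$ under the locally Lipschitz map $(\theta,\tau)\mapsto\psi(\pi(\theta),\tau)$. This image has Hausdorff dimension at most $m+e<N$. ∎

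In every application, $\pi(\theta)$ is the coefficient vector of the polynomial indexed by $\theta$.

### A.3 Points of low rank

Call $Y\subset\mathbb C^N$ a *$(c,D)$-variety* if it has codimension $c$ and is an irreducible component of the common zero set of some polynomials of degree at most $D$. The number of polynomials is unrestricted.

**Lemma A.2 (Lines and planes).** *Let $Y$ be a $(c,D)$-variety and let $y\in Y$ be any point. The closed cone*

$$
\mathcal C_j(y)=\{(E_1,\dots,E_j):y+\operatorname{span}(E_1,\dots,E_j)\subset Y\}
$$

*has codimension at most $cD$ for $j=1$, and at most $cD(D+3)/2$ for $j=2$.*

*Proof.* We first choose linear combinations $g_1,\dots,g_c$ of the given polynomials such that $Y$ is a component of their zero set. Suppose $i<c$, and that every component of $\{g_1=\dots=g_i=0\}$ containing $Y$ has codimension $i$. Each is strictly larger than $Y$, so the given polynomials do not all vanish on it. A generic combination $g_{i+1}$ therefore vanishes identically on none of them. This continues the induction.

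Now let $y\in Y$ lie on no other component of $\{g_1=\dots=g_c=0\}$. An affine subspace through $y$ is irreducible, so it lies in $Y$ exactly when every $g_i$ vanishes on it. This means that the non-constant coefficients of $g_i(y+t_1E_1+\dots+t_jE_j)$ vanish. There are at most $c\big(\binom{D+j}{j}-1\big)$ such equations, and they are homogeneous in $(E_1,\dots,E_j)$. The bound follows for these $y$, which are dense in $Y$.

Finally, the set of pairs $(y,E)$ with $E\in\mathcal C_j(y)$ is closed and conical in $E$. Its projectivisation is projective over $Y$. So $\dim\mathcal C_j(y)$ is upper semicontinuous in $y$, and the bound extends to all of $Y$. ∎

**Lemma A.3 (Low rank).** *Let $Y$ be a $(c,D)$-variety in the space of complex symmetric $d\times d$ matrices, or of pairs of such matrices. Then $Y$ contains a point at which each matrix has rank at most $(2D+3)\sqrt c$.*

*Proof.* If $c=0$, take the origin. Otherwise choose $y\in Y$ minimising the sum of the ranks. Let $M$ be one of its matrices, let $r$ be its rank, and put $a=\lfloor r/2\rfloor$. We may assume $a\ge1$.

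Complex symmetric matrices of equal rank are congruent. So for some invertible $T$,

$$
M=T\left[\begin{pmatrix}0&I_a\\ I_a&0\end{pmatrix}\oplus I_{r-2a}\oplus0\right]T^\top.
$$

For $X\in\mathbb C^{a\times a}$, let $\iota(X)$ be the direction that adds

$$
T\left[\begin{pmatrix}0&X\\ X^\top&0\end{pmatrix}\oplus0\right]T^\top
$$

to $M$ and leaves the other matrix, if there is one, unchanged. Adding $\iota(X)$ lowers the rank exactly when $I_a+X$ is singular.

Let $\mathcal C$ be the set of $(X_1,X_2)$ with $(\iota(X_1),\iota(X_2))\in\mathcal C_2(y)$. Every component of a closed cone meets every linear subspace at the origin. By Lemma A.2 and the dimension theorem for intersections, $\mathcal C$ therefore has codimension at most $cD(D+3)/2$.

For $(X_1,X_2)\in\mathcal C$, the minimality of $y$ makes $I_a+t_1X_1+t_2X_2$ invertible for all complex $t_1,t_2$. Hence no linear combination of $X_1$ and $X_2$ has a non-zero eigenvalue. The theorem on nilpotent pencils gives

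$$
a(a+3)\le cD(D+3).
$$

Since $c\ge1$, this implies $(2a+3)^2\le c(2D+3)^2$. The claim follows from $r\le2a+1$. ∎

### A.4 The rank of the gradient identity

Let $G$ be a polynomial map of degree $n$ from the complexification of $\mathcal X$ to itself. Define

$$
F=AG_A+BG_B\quad\text{(GEP)},\qquad F=(\Sigma_{11}G_{11}+\Sigma_{12}G_{21},\ \Sigma_{21}G_{12}+\Sigma_{22}G_{22})\quad\text{(CCA)}.
$$

Thus $F$ has degree $D=n+1$. We call $G_A$, respectively $G_{12}$, the *cross block*.

**Lemma A.4 (Jacobian).** *Suppose that at $y$ each matrix has rank at most $r$, and that the cross block has rank at least $k$. Then $\operatorname{rank}dF(y)\ge k(d-2r)-k^2$.*

*Proof for the GEP.* The common kernel $\mathcal K$ of $A$ and $B$ has dimension at least $d-2r$. Differentiate in a direction $(E,0)$. For $v\in\mathcal K$ we have $v^\top A=v^\top B=0$, so

$$
v^\top dF=v^\top(EG_A+A\,dG_A+B\,dG_B)=v^\top EG_A.
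$$

Hence $dF$ determines the form $E$ on $\mathcal K\times\mathcal R$, where $\mathcal R$ is any $k$-dimensional subspace of the range of $G_A$. Now apply (7). ∎

*Proof for CCA.* Let $\mathcal K_1\subset\mathbb C^p$ and $\mathcal K_2\subset\mathbb C^q$ be the kernels of the two block columns of $\Sigma$. Their dimensions sum to at least $d-2r$.

Differentiate in a direction that changes $\Sigma_{12}$ by an arbitrary $E\in\mathbb C^{p\times q}$ and changes $\Sigma_{21}$ by $E^\top$. Writing $F=(F_1,F_2)$, we obtain

$$
v^\top dF_1=v^\top EG_{21}\quad(v\in\mathcal K_1),\qquad v^\top dF_2=v^\top E^\top G_{12}\quad(v\in\mathcal K_2).
$$

Choose $k$-dimensional subspaces $\mathcal R_1$ and $\mathcal R_2$ of the ranges of $G_{12}$ and $G_{21}$. Then $dF$ determines $E$, viewed as a linear functional, on $\mathcal K_1\otimes\mathcal R_2+\mathcal R_1\otimes\mathcal K_2$. The two summands intersect inside $\mathcal R_1\otimes\mathcal R_2$. Their sum therefore has dimension at least $k(d-2r)-k^2$. ∎

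**Lemma A.5 (Codimension).** *Let $Y_0$ be an irreducible component of $\{F=0\}$ on which the cross block has rank at least $k$ somewhere. Then its codimension satisfies*

$$
c_0\ge kd-(4n+11)\,k\sqrt{kd}.
$$

*Proof.* Since $k^2\le k\sqrt{kd}$, we may assume $c_0\le kd-k^2$.

Choose $y_0\in Y_0$ that lies on no other component of $\{F=0\}$, and at which some $k\times k$ submatrix $J$ of the cross block is invertible. Both conditions hold on dense open subsets of $Y_0$.

Let $Y$ be a component through $y_0$ of $\{F=0,\ J=J(y_0)\}$. It lies in $Y_0$, and is a component of the subset of $Y_0$ cut out by $k^2$ equations. So $Y$ is a $(c,D)$-variety with $c\le c_0+k^2\le kd$.

Lemma A.3 gives a point $y\in Y$ at which each matrix has rank at most $(2n+5)\sqrt{kd}$. The cross block still has rank at least $k$ there, because $J(y)=J(y_0)$. By Lemma A.4,

$$
\operatorname{rank}dF(y)\ge kd-(4n+10)\,k\sqrt{kd}-k^2\ge kd-(4n+11)\,k\sqrt{kd}.
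$$

On the other hand, $dF$ vanishes on the tangent space at each smooth point of $Y_0$, so it has rank at most $c_0$ there. This is a closed condition. It therefore holds on all of $Y_0$, including at $y$. ∎

### A.5 Combining

*Proof of (2) for the GEP and CCA.* Fix $j\le k$. Let $\mathcal I$ be the set of real pairs $(G,x)$ such that $G$ has degree $n$, $F(x)=0$, and the cross block of $G(x)$ has rank at least $j$. This set is semi-algebraic.

The real points of a complex variety have real dimension at most its complex dimension. Lemma A.5, with $j$ in place of $k$, therefore shows that every fibre $\mathcal I_G$ has codimension at least the right-hand side of (2).

By (4) or (6), the fibres belonging to a gradient scheme cover almost all of $\Omega$. Lemma A.1 gives (2). ∎

Corollary 2.2 was deduced from (2) alone, and so is Proposition 2.4 below. This also proves Proposition 3.1.

## B Proofs of the Further Lower Bounds

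### B.1 At most three samples

*Proof of Proposition 2.3.* For the GEP, Fubini's theorem gives a fixed $B$ for which the family is a variational form on an open set of matrices $A$. A congruence then makes $B=I$. So it is enough to treat the ordinary problem, and we may take $\Omega$ to be a ball.

Let $U$ be a cubic polynomial with $U\le S_k$ on $\Omega$. We claim that the contact set $\{A\in\Omega:U(A)=S_k(A)\}$ has codimension at least $k(d-k)$. These sets form a semi-algebraic family, so Lemma A.1 then finishes the proof.

If the claim fails, the contact set contains a $C^2$ manifold of smaller codimension. Take a point $A$ of this manifold. In an eigenbasis write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$, with the top $k$ eigenvalues in $\Lambda_1$. Counting dimensions gives a tangent vector

$$
E=\begin{pmatrix}0&X^\top\\ X&0\end{pmatrix},\qquad 0\ne X\in\mathbb R^{(d-k)\times k}.
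$$

The analytic function $S_k-U\ge0$ vanishes with its gradient on the manifold, and $A+tE$ lies within $O(t^2)$ of the manifold. So $(S_k-U)(A+tE)=O(t^4)$. As $U$ is cubic, the coefficient $a_4$ of $t^4$ in $S_k(A+tE)$ must be non-negative.

We now compute $a_4$. For small $t$, the top invariant subspace of $A+tE$ is the graph of a matrix $Z(t)$. The operator $\mathcal L(Z)=Z\Lambda_1-\Lambda_2Z$ is invertible and self-adjoint, and invariance of the graph gives

$$
\mathcal L(Z)=tX-tZX^\top Z,\qquad S_k(A+tE)=\operatorname{tr}\Lambda_1+t\langle X,Z\rangle.
$$

Thus $Z=tZ_1+t^3Z_3+O(t^5)$, with $\mathcal L(Z_1)=X$ and $\mathcal L(Z_3)=-Z_1X^\top Z_1$. It follows that

$$
\begin{aligned}
a_4&=\langle X,Z_3\rangle=\langle Z_1,\mathcal L(Z_3)\rangle\\
&=-\operatorname{tr}\big(\Lambda_1(Z_1^\top Z_1)^2\big)+\operatorname{tr}\big(\Lambda_2(Z_1Z_1^\top)^2\big)\\
&\le-(\lambda_k-\lambda_{k+1})\|Z_1^\top Z_1\|_F^2<0.
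\end{aligned}
$$

This is a contradiction. ∎

### B.2 Update rules

*Proof of Proposition 2.4.* Restrict to the non-empty open subset of $\Omega$ on which $d\theta$ has maximal rank. There the level sets of $\theta$ are $C^1$ manifolds with tangent spaces $\ker d\theta$. Since $V$ is constant on them, $\nabla V\perp\ker d\theta$.

Differentiating $\Delta_{\theta(x)}(x)=0$ gives $\partial_x\Delta=-\partial_\theta\Delta\,d\theta$. Hence $\ker\partial_x\Delta=\ker d\theta$. At each $x$ there is therefore some $\gamma\in\mathbb R^m$ with

$$
\nabla V(x)=\sum_{i=1}^m\gamma_i\,\nabla\Delta_{\theta,i}(x)\qquad\text{at }\theta=\theta(x).
$$

The right-hand side, indexed by $(\theta,\gamma)$, is a gradient scheme with $2m$ parameters and degree $b-1$. Now apply (2). ∎

### B.3 Ordinary problems

*Proof of Proposition 2.5(2).* The gradient of $S_k$ is the projector onto the top-$k$ subspace. Put $n=b-1\ge1$. For a polynomial map $P$ of degree $n$, consider the complex variety

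$$
\{A:\ AP(A)=P(A)A,\quad P(A)^2=P(A),\quad\operatorname{tr}P(A)=k\}.
$$

Its equations have degree at most $2n$. By Lemma A.1, it suffices to show that each component $Y$ has codimension $c$ with $2nc\ge kd-\frac32k^2b^2$.

Fix $A\in Y$, and let the columns of $W_0\in\mathbb C^{d\times k}$ be a basis for the range of $P(A)$. By Lemma A.2, the cone $\mathcal C_1(A)$ has codimension at most $2nc$. We bound this codimension from below.

For $E\in\mathcal C_1(A)$, write

$$
W(t)=P(A+tE)W_0=W_0+tW_1+\dots+t^nW_n.
$$

Let $\mathcal U$ be the span of all columns of $W_0,\dots,W_n$. Its dimension $u$ satisfies $k\le u\le kb$.

For small $t$, the columns of $W(t)$ span the range of $P(A+tE)$, which is invariant under $A+tE$. So the columns of $(A+tE)W(t)$ lie in $\mathcal U$. Comparing coefficients, with $W_{n+1}=0$, gives

$$
EW_i\equiv-AW_{i+1}\pmod{\mathcal U},\qquad0\le i\le n.
$$

Hence $(W_1,\dots,W_n)$ determines the form $E$ on $\mathcal U^\perp\times\mathcal U$, where $\perp$ refers to the bilinear dot product. By (7), this imposes at least $u(d-u)-u^2/2$ independent linear conditions on $E$.

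For fixed $u$, the possible tuples form a set of dimension at most $(u-k)(d-u)+nku$. To see this, first choose $\mathcal U$ containing the columns of $W_0$, and then choose $nk$ vectors in it. The corresponding part of $\mathcal C_1(A)$ therefore has codimension at least

$$
u(d-u)-\tfrac12u^2-(u-k)(d-u)-nku=kd-kbu-\tfrac12u^2\ge kd-\tfrac32k^2b^2.
$$

There are finitely many values of $u$, so the same bound holds for $\mathcal C_1(A)$. ∎

## C Proofs for the Constructions

### C.1 Background

For completeness we recall why (1) holds. A change of basis makes $B=I$ and preserves $A\succeq0$. With $Q=WW^\top$, we have $h=\operatorname{tr}(A(2Q-Q^2))$. Moreover $2Q-Q^2\preceq\Pi$, where $\Pi$ is the orthogonal projector onto the range of $W$. Ky Fan's principle gives $h\le\operatorname{tr}(A\Pi)\le S_k$, with equality at $W=(w_1,\dots,w_k)$.

Any substitution for $W$ in $h$ therefore stays below $S_k$. It remains to check that equality is attainable.

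Suppose $Mw_i=\lambda_iw_i$ for $i\le k$, with these eigenvalues distinct. Then (5) gives $W(M)=(w_1,\dots,w_k)$ when

$$
\mu_i=\lambda_i,\qquad v_g=\sum_{i\in g}\frac{w_i}{\prod_{j\in g\setminus\{i\}}(\lambda_i-\lambda_j)}.\tag{8}
$$

### C.2 Ordinary problems

*Proof of Proposition 2.5(1).* Take $U_\theta(A)=h(W(A);A,I)$ with $\theta=(v,\mu)$. This is polynomial in its $d\lceil k/s\rceil+k$ parameters. It has degree $4(s-1)+1$ in $A$, and it attains $S_k$ at (8). ∎

### C.3 Very large batches

*Proof of Proposition 2.6.* Put $t=s\lceil d/k\rceil$ and $l=\lceil d/t\rceil$. Then $sd/k\le t\le2sd/k\le d$ and $l\le2d/t$.

Let $K(B)$ be the $d\times d$ matrix whose column $i+jl$ is $B^je_i$, for $1\le i\le l$, $j\ge0$ and $i+jl\le d$. Only powers $j\le t-1$ occur.

The polynomial $\det K(B)$ is not identically zero. Indeed, if $B$ has ones at distance $l$ from the diagonal and zeros elsewhere, then $K(B)$ is unit upper triangular. So $K(B)$ is invertible for almost every symmetric $B$.

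Each entry of $K^\top BK$ is one of the moments $e_i^\top B^je_{i'}$, with $i,i'\le l$ and $1\le j\le2t-1$. Replace these moments by free parameters $\eta$, and call the resulting matrix $H(\eta)$. The number of new parameters is at most

$$
2tl^2\le8d^2/t\le8kd/s.
$$

On the open set where $H(\eta)$ is invertible, define

$$
M=K(B)H(\eta)^{-1}K(B)^\top A,\qquad U_{(v,\mu,\eta)}(A,B)=h(W(M);A,B).
$$

The coefficients of $U$ are smooth in the parameters. When $K(B)$ is invertible and $\eta$ equals the true moments, we have $M=B^{-1}A$. The choice (8) then attains $S_k$. So $U$ is a variational form.

The matrix $M$ has degree $2t-1$. Hence $U$ has degree at most

$$
4(s-1)(2t-1)+2\le8st\le16s^2d/k.
$$

The total number of parameters is at most $d(k/s+1)+k+8kd/s\le11kd/s$. ∎
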